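\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Asymptotic Bounds for Noisy Group Testing:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sejdinovic and Johnson estimated the Atia--Saligrama number of tests for
group testing with both false positives and dilution, using a power series
for the binary entropy. We replace the series by one comparison of second
derivatives. This gives their upper and lower constants together, and gives
the exact constant when there are no false positives. The number of tests is
defined as a maximum, and their calculation concerns a fixed term of it. We
prove all their estimates for a fixed term, show that some are false for the
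unrestricted maximum, and find the exact asymptotics of that maximum.
\end{abstract}

\section{Introduction and Problem Outline}

Group testing, which goes back to Dorfman \cite{Dorfman}, asks us to find $K$
defective items among $N$ by testing pools of items. Atia and Saligrama
\cite{AS} treated it as a channel coding problem under two kinds of noise,
which Sejdinovic and Johnson \cite{SJ} then combined in one model.
\begin{enumerate}
\item \textbf{False positives}: with probability $q$, a test is positive
whatever the pool contains.
\item \textbf{False negatives}: each defective item in the pool independently
goes unnoticed with probability $u$.
\end{enumerate}
We need only the law of a single test.

\begin{definitn}
Fix $q,u\in[0,1)$ and $\alpha>0$, and put $\theta=1-q$ and $p=\alpha/K$. Let
$X_1,\ldots,X_K$ be i.i.d.\ Bern($p$), indicating which defective items are
pooled. The outcome $Y\in\{0,1\}$ satisfies
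\[
\PP(Y=0\mid X_1,\ldots,X_K)=\theta u^{X_1+\cdots+X_K}.
\]
Write $X_{(i)}$ for the first $i$ indicators and $X_{(K-i)}$ for the others.
Set $J_i=I(X_{(i)};X_{(K-i)},Y)$ and
\begin{equation}
T_i=\frac{\log\binom{N-K}{i}\binom{K}{i}}{J_i},\qquad
T_{typ}=\max_{1\le i\le K}T_i.\label{eq:T}
\end{equation}
\end{definitn}

Logarithms are natural, $h$ is the binary entropy function, $0^0=1$ and
$0\log0=0$. Limits are taken as $K\to\infty$ with $N/K\to\infty$, which is how
we read the assumption $K\ll N$ of \cite{SJ}. We abbreviate
$\Lambda=\log(K(N-K))$.

The interpretation of $T_{typ}$ as a sufficient number of tests is a
hypothesis of the main theorem of \cite{SJ}, which assumes that the coding
theorem of \cite{AS} extends to this model. We leave that hypothesis as it is.
Our results concern the quantities \eqref{eq:T} and do not use it.

The main theorem \cite[Theorem 2]{SJ} asserts that the number of tests is
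$\mathcal{O}(K\Lambda)$ for $q>0$ and $\mathcal{O}(K\Lambda/\log K)$ for $q=0$,
with two-sided bounds on both constants. \emph{Its statement needs a
correction.} It is written for $T_{typ}$, but is deduced from expansions in
which $i$ is held constant. The difference matters: since $J_K\le\log2$,
\begin{equation}
T_{typ}\ge T_K\ge K\log_2\frac{N-K}{K},\label{eq:count}
\end{equation}
which is not $\mathcal{O}(K\Lambda/\log K)$. We therefore prove every estimate
of that theorem for $T_i$ with $i$ fixed, and prove the bound
$\mathcal{O}(K\Lambda)$ for $T_{typ}$ itself. We then evaluate $T_{typ}$, which
decides when the remaining estimates hold for it.

The proof in \cite{SJ} splits $J_i$ into a lead term and an error term, and
expands the latter as an infinite series. For $q>0$ it takes limits termwise,
bounds the terms and resums them. For $q=0$ the limiting series diverges, and
a separate pair of bounds is derived and expanded. We keep the split but do
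not expand. The error term is an average of gaps in Jensen's inequality, and
we apply the classical device of comparing such gaps through second
derivatives.

We know of no other proof for the combined model. The closest later work is by
Scarlett and Cevher \cite{SC}, who evaluate $J_i$ for noiseless tests and for
symmetric noise. We borrow their division into the cases $i/K\to0$ and
$i/K\to\mathrm{const}$. Laarhoven \cite{Laarhoven} studies capacities for the
two kinds of noise separately, and Arpino, Grometto and Bandeira \cite{AGB}
compute the limit of $J_K$ when $q=0$.

Section \ref{sec:bounds} contains the whole proof of the estimates of
\cite{SJ}. Section \ref{sec:max}, which goes beyond them, evaluates the
maximum.

\section{Asymptotic Bounds}\label{sec:bounds}

Let $L=X_{i+1}+\cdots+X_K$, and consider the independent random variables
\[
W=u^{X_1+\cdots+X_i},\qquad V=u^{L}.
\]
For $f$ continuous on $[0,1]$, define the Jensen gap
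\[
G(f)=\E f(W)-f(\E W).
\]
It is linear in $f$, zero for affine $f$, and non-negative for convex $f$. For
$s\in[0,1]$, put
\[
\psi_s(w)=(1-sw)\log(1-sw),\qquad \Delta(s)=G(\psi_s).
\]

\begin{lemma}\label{lem:gap}
For $1\le i\le K$,
\begin{equation}
J_i=\theta\,(\E V)\,G(w\log w)+\E\Delta(\theta V),\label{eq:split}
\end{equation}
and for every $v\in[0,1]$,
\begin{equation}
0\le\Delta(\theta v)\le v^2\Delta(\theta).\label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The probability that $Y=0$ is $\theta VW$ given all the indicators, and
$\theta V\,\E W$ given $X_{(K-i)}$. As $X_{(i)}$ and $X_{(K-i)}$ are
independent,
\begin{equation}
J_i=\E h(\theta V\,\E W)-\E h(\theta VW).\label{eq:J}
\end{equation}
Conditioning on $s=\theta V$ and using
\[
-h(sw)=s\,w\log w+(s\log s)\,w+\psi_s(w)
\]
gives \eqref{eq:split}. For $0<w<1$,
\[
0\le\psi_{\theta v}''(w)=\frac{\theta^2v^2}{1-\theta vw}
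\le\frac{\theta^2v^2}{1-\theta w}=v^2\psi_\theta''(w).
\]
So $\psi_{\theta v}$ and $v^2\psi_\theta-\psi_{\theta v}$ are convex, which
gives \eqref{eq:key}.
\end{IEEEproof}

Averaging over $V$, we obtain
\begin{equation}
\PP(V=1)\,\Delta(\theta)\le\E\Delta(\theta V)\le\E[V^2]\,\Delta(\theta).
\label{eq:sandwich}
\end{equation}
This is a non-asymptotic form of both two-sided bounds of \cite{SJ}. Indeed,
if $i/K\to0$ then $L$ tends in law to a Poisson($\alpha$) variable $Z$, so
\begin{equation}
\begin{gathered}
\E V\to e^{-\alpha(1-u)},\qquad \PP(V=1)\to e^{-\alpha},\\
\E[V^2]\to e^{-\alpha(1-u^2)}.
\end{gathered}\label{eq:moments}
\end{equation}
These are the three exponentials in those bounds. The other constants come
from a first derivative. Write
\begin{align*}
A_0&=\alpha e^{-\alpha(1-u)}(1-q)(u\log u-u+1),\\
C_{q,u}&=q-r+r\log(r/q),\qquad r=1-u+qu.
\end{align*}

\begin{lemma}\label{lem:limit}
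Suppose that $i/K\to0$.

(i) If $q>0$, then $KJ_i/i$ tends to a limit $A>0$ depending only on
$\alpha,q,u$, and
\begin{equation}
\alpha e^{-\alpha}C_{q,u}\le A-A_0\le\alpha e^{-\alpha(1-u^2)}C_{q,u}.
\label{eq:A}
\end{equation}

(ii) If $q=0$, then $KJ_i/i\sim\alpha e^{-\alpha}(1-u)\log(K/i)$.
\end{lemma}

\begin{IEEEproof}
Let $x=ip\to0$, so that $KJ_i/i=\alpha J_i/x$. The sum $X_1+\cdots+X_i$ equals
$1$ with probability $x+\mathcal{O}(x^2)$, and exceeds $1$ with probability
$\mathcal{O}(x^2)$. Hence, for fixed $f$,
\begin{align*}
\E f(W)&=f(1)+x\bigl(f(u)-f(1)\bigr)+\mathcal{O}(x^2),\\
\E W&=1-(1-u)x+\mathcal{O}(x^2).
\end{align*}
If $f$ is differentiable at $1$, it follows that
\begin{equation}
G(f)/x\to f(u)-f(1)+(1-u)f'(1).\label{eq:tangent}
\end{equation}
For $f=w\log w$ the limit is $u\log u-u+1>0$. For $f=\psi_s$ with $s<1$ it is
\[
c(s)=(1-su)\log\frac{1-su}{1-s}-s(1-u)\ge0.
\]
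For $s=1$ we have instead $\E\psi_1(W)=\mathcal{O}(x)$, so
\begin{equation}
\Delta(1)=-\psi_1(\E W)+\mathcal{O}(x)\sim(1-u)\,x\log(1/x).\label{eq:sing}
\end{equation}

Now divide \eqref{eq:split} by $x$ if $q>0$, and by $x\log(1/x)$ if $q=0$. In
either case $\Delta(\theta)$, so divided, stays bounded. By \eqref{eq:key},
the $l$th term of
\[
\E\Delta(\theta V)=\sum_{l\ge0}\PP(L=l)\,\Delta(\theta u^l)
\]
lies in $[0,u^{2l}\Delta(\theta)]$, so dominated convergence applies.

For $q>0$ we get $A=A_0+\alpha\E c(\theta u^Z)>0$. Since $c(\theta)=C_{q,u}$,
the bounds \eqref{eq:A} follow from \eqref{eq:sandwich} and
\eqref{eq:moments}. For $q=0$, the first term of \eqref{eq:split} and each
term with $l\ge1$ are $\mathcal{O}(x)$ by \eqref{eq:tangent}. Only $l=0$
survives, and \eqref{eq:sing} gives $J_i\sim e^{-\alpha}(1-u)x\log(1/x)$.
\end{IEEEproof}

The constant can also be written as
$A=\alpha\E D(\theta u^{Z+1}\|\theta u^Z)$, where $D$ is the binary relative
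entropy. This is an instance of the familiar fact that the information carried
by a rare input is, to first order, a relative entropy \cite{Verdu}.

To control all $i$ at once we use an inequality due to Malyutov and Mateev
\cite{MM} (see also \cite{Scarlett}), and include its proof.

\begin{lemma}\label{lem:all}
For $1\le i\le K$ we have $J_i/i\ge J_K/K$. Moreover,
\[
J_K\to B:=h(\theta\,\E u^Z)-\E h(\theta u^Z)>0.
\]
\end{lemma}

\begin{IEEEproof}
By the chain rule and independence, $J_i=d_1+\cdots+d_i$, where
$d_j=I(X_j;X_{j+1},\ldots,X_K,Y)$. By symmetry,
$d_j=I(X_1;X_{j+1},\ldots,X_K,Y)$, which is non-increasing in $j$. So the
averages $J_i/i$ are non-increasing. The limit follows from \eqref{eq:J} with
$i=K$ and the Poisson limit of $X_1+\cdots+X_K$. It is positive because $h$ is
strictly concave and $u^Z$ is not constant.
\end{IEEEproof}

\begin{thm}\label{thm:main}
For all $q,u\in[0,1)$,
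\[
T_{typ}=\mathcal{O}\bigl(K\log(K(N-K))\bigr).
\]
Furthermore, the following hold for each fixed $i\ge1$.

(i) If $q>0$, the limit below exists, and
\begin{multline}
\alpha e^{-\alpha}C_{q,u}\le
\lim_{K\to\infty}\frac{K\log(K(N-K))}{T_i}-A_0\\
\le\alpha e^{-\alpha(1-u^2)}C_{q,u}.\label{eq:main1}
\end{multline}

(ii) If $q=0$, then
\[
T_i=\mathcal{O}\left(K\Bigl(1+\frac{\log(N-K)}{\log K}\Bigr)\right),
\]
and more precisely
\begin{equation}
\lim_{K\to\infty}\frac{K\log(K(N-K))}{T_i\log K}=\alpha e^{-\alpha}(1-u).
\label{eq:main2}
\end{equation}
\end{thm}

\begin{IEEEproof}
The numerator in \eqref{eq:T} is at most $i\Lambda$, so Lemma \ref{lem:all}
gives $T_{typ}\le K\Lambda/J_K=\mathcal{O}(K\Lambda)$. For fixed $i$ the
numerator is asymptotic to $i\Lambda$. Thus $K\Lambda/T_i\sim KJ_i/i$, and
Lemma \ref{lem:limit} gives (i) and (ii).
\end{IEEEproof}

In \cite{SJ} the limit \eqref{eq:main2} is placed between
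$\alpha e^{-\alpha}(1-u)$ and $\alpha e^{-\alpha(1-u^2)}(1-u)$, so the lower
value is the exact one. As the limits do not depend on $i$, they also hold for
the maximum of $T_i$ over any fixed finite range. The only property of $N$
used in this section is $N\ge2K$.

\section{The Unrestricted Maximum}\label{sec:max}

The same lemmas show that only the two extreme values of $i$ matter.

\begin{thm}\label{thm:max}
Let $R=\log((N-K)/K)$. Then
\[
T_{typ}\sim
\begin{cases}
\max\{K\Lambda/A,\;KR/B\}, & q>0,\\
KR/B, & q=0.
\end{cases}
\]
\end{thm}

\begin{IEEEproof}
Recall that $R\to\infty$. The inequalities
$(n/i)^i\le\binom{n}{i}\le(en/i)^i$ give $T_K\sim KR/B$ and
\begin{equation}
T_i\le\frac{i}{J_i}\Bigl(R+2\log\frac{eK}{i}\Bigr).\label{eq:upper}
\end{equation}
For $q>0$ we also have $T_1\sim K\Lambda/A$. This proves the lower bounds.

For the upper bounds, let $i=i(K)$ attain the maximum. It suffices to consider
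subsequences along which $i/K$ converges. If the limit is positive, then
\eqref{eq:upper} and Lemma \ref{lem:all} give
\[
T_i\le K(R+\mathcal{O}(1))/J_K\sim KR/B.
\]
If the limit is zero and $q>0$, Lemma \ref{lem:limit} gives
$T_i\le i\Lambda/J_i\sim K\Lambda/A$. If it is zero and $q=0$, then
\eqref{eq:upper} and Lemma \ref{lem:limit} give
$T_i=\mathcal{O}(KR/\log(K/i)+K)=o(KR)$.
\end{IEEEproof}

We can now say when $T_i$ may be replaced by $T_{typ}$ in Theorem
\ref{thm:main}. In part (ii) it never may, as \eqref{eq:count} already showed.
For part (i), suppose that $\log K/\log N\to\gamma\in[0,1]$. Then
\[
\frac{K\Lambda}{T_{typ}}\to\min\Bigl\{A,\;B\,\frac{1+\gamma}{1-\gamma}\Bigr\},
\]
where the second entry is infinite if $\gamma=1$. So the upper bound in
\eqref{eq:main1} always holds for $T_{typ}$. The lower bound holds exactly when
\[
B\,\frac{1+\gamma}{1-\gamma}\ge A_0+\alpha e^{-\alpha}C_{q,u},
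\]
and in particular when $\gamma\ge(A-B)/(A+B)$. This condition can fail. For
$u=0$, $q=0.01$, $\alpha=1$ and $N=K^3$, its left side is $2B\le2\log2<1.39$,
while its right side is $e^{-1}\log100>1.69$.

\section{Conclusions}

The two-sided bounds of Sejdinovic and Johnson come from the single inequality
$0\le\psi_{\theta v}''\le v^2\psi_\theta''$. The extra factor of $\log K$ at
$q=0$ arises because $\psi_1$ has infinite slope at $1$. That factor reduces
each fixed term $T_i$, but it does not carry over to $T_{typ}$, which for
$q=0$ is governed by the term $i=K$ and has order $K\log(N/K)$.

\end{document}
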